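\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Dc}{\mathcal{D}}
\newcommand{\hDc}{\hat{\mathcal{D}}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Safety Guarantee for\\ Fine-tuning Large Language Models with Proxy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) is often fine-tuned on task data mixed with a proxy for its
original safety data. Chen, Shen, Das and Chen bounded the resulting safety gap by four terms:
the inverse penalty strength, two total variation distances, and a Kullback--Leibler (KL)
divergence. This paper proves their theorem in a few lines, by averaging a single log-likelihood
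ratio between the aligned and fine-tuned models. The argument gives explicit constants, produces
no KL term, and requires nothing of the proxy distribution. It also applies to any model whose
training objective is no worse than that of the aligned model.
\end{abstract}

\section{Introduction}

Adapting an aligned large language model (LLM) to a new task can weaken its safety behavior,
even when the task data are harmless \cite{qi}. A common remedy is to train on safety examples
alongside the task \cite{bianchi}. The original alignment data are seldom available, so these
examples usually come from a proxy. Chen, Shen, Das and Chen \cite{chen} analyzed this strategy
under the name \textit{alignment loss constraint}, or Case~I. Their main result
\cite[Theorem~1]{chen} bounds the safety gap of the fine-tuned model in terms of the weight given
to the proxy and its distance from the original data. Fang, Zhou and Chen \cite{fang} later
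quoted this bound, in the same four-term form, to justify the use of model-generated safety data.

In this paper, we give a simpler proof of that theorem. The only earlier proof we know is the one
in \cite{chen}. It compares the fine-tuned model with the \textit{proxy} target, and must then
relate the entropy of the proxy to that of the original target. We compare with the
\textit{original} target from the start, so the second task never arises. The device itself is
not new. In domain adaptation, it is standard to compare the minimizer of a weighted loss with the
best hypothesis for the target domain \cite{blitzer,bendavid,mansour}. Splitting a distribution
shift into an input part and an output part is also standard \cite{bendavid}, and is done in
\cite{chen} too. Our contribution is to observe that these two ideas, applied to one
log-likelihood ratio, are all that the theorem needs.

The main points are the following.
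\begin{itemize}
  \item The safety guarantee follows from one comparison of objective values and one algebraic
  identity, with no auxiliary lemma.
  \item The KL term in \cite{chen} is exactly the safety gap of the model chosen for comparison.
  With our choice it is zero.
  \item The companion capability bound \cite[Theorem~2]{chen} reduces to a single chain of
  inequalities, under a realizability condition that its original proof also uses and that cannot
  be omitted.
\end{itemize}
The remaining results of \cite{chen} concern a different strategy (Case~II) and are not treated
here.

\section{Results}

\subsection{Overview and Mathematical Notations}

This section states the results and compares the two arguments. The proofs are in the Methods
section.

We keep the notation of \cite{chen}. Inputs $x$ and outputs $y$ range over finite sets of token
sequences, and a parameter $\theta\in\Theta$ defines a model $P_\theta(y|x)$. A data source
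consists of an input distribution $\Dc$ and a target output distribution $\mu(x)=\mu(\cdot|x)$.
There are three sources: the original safety data $(\Dc_s,\mu_s)$, the proxy safety data
$(\hDc,\hmu)$, and the task data $(\Dc_f,\mu_f)$. We write
\[
  \E_{\Dc,\mu}[h]=\sum_{x,y}\Dc(x)\mu(y|x)h(x,y),
  \qquad
  \|p-q\|_{TV}=\frac12\sum_z|p(z)-q(z)|,
\]
and $D_{KL}(p|q)=\sum_z p(z)\log(p(z)/q(z))\ge0$. Terms of zero weight are omitted from all sums.

\subsection{Case I: Alignment Loss Constraint}

For a penalty strength $\lambda>0$, fine-tuning solves
\begin{equation}\label{eq:problem}
  \min_{\theta\in\Theta}J(\theta),\qquad
  J(\theta)=\E_{\Dc_f,\mu_f}[-\log P_\theta(y|x)]+\lambda\,\E_{\hDc,\hmu}[-\log P_\theta(y|x)].
\end{equation}
The safety alignment gap and the capability gap of a model $P$ are
\begin{equation}\label{eq:gaps}
  G_s(P)=\E_{\Dc_s,\mu_s}\Big[\log\frac{\mu_s(y|x)}{P(y|x)}\Big],
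  \qquad
  G_f(P)=\E_{\Dc_f,\mu_f}\Big[\log\frac{\mu_f(y|x)}{P(y|x)}\Big].
\end{equation}
Theorem~1 of \cite{chen} asserts that, for bounded log probabilities and realizable targets,
every solution of \eqref{eq:problem} obeys
\begin{equation}\label{eq:original}
\begin{split}
  G_s(P_\theta)={}&\Oc(1/\lambda)+\Oc\big(\|\hDc-\Dc_s\|_{TV}\big)
  +\Oc\big(\E_{x\sim\Dc_s}\|\mu_s(x)-\hmu(x)\|_{TV}\big)\\
  &+\Oc\big(\E_{x\sim\Dc_s}D_{KL}(\mu_s(x)|\hmu(x))\big).
\end{split}
\end{equation}
We use the two hypotheses in the following form.

\begin{assumption}[Bounded log probability]\label{as:bounded}
  $|\log P_\theta(y|x)|\le C_p$ for all $\theta\in\Theta$ and all $x,y$.
\end{assumption}

\begin{assumption}[Realizable safety target]\label{as:realizable}
  There is a $\theta_s\in\Theta$ with $P_{\theta_s}=\mu_s$.
\end{assumption}

Two points of interpretation need comment. First, the bound on $\log P_\theta$ is printed in
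\cite{chen} without the absolute value, but the proof there uses it with the absolute value.
Second, \cite{chen} assumes that $\mu_s$, $\hmu$ and $\mu_f$ are all realizable, in wording that
could let the parameter depend on $x$. The proof there substitutes a target into $J$, so it takes
realizability to mean that one parameter serves all $x$. We adopt both readings.
Section~\ref{sec:examples} shows that \eqref{eq:original} is false if either is abandoned.

\begin{theorem}[Safety alignment loss gap]\label{thm:safety}
  Under Assumptions \ref{as:bounded} and \ref{as:realizable}, every solution $\theta$ of
  \eqref{eq:problem} satisfies
  \begin{equation}\label{eq:main}
    G_s(P_\theta)\le\frac{C_p}{\lambda}+2C_p\|\hDc-\Dc_s\|_{TV}
    +2C_p\,\E_{x\sim\Dc_s}\|\mu_s(x)-\hmu(x)\|_{TV}.
  \end{equation}
  More generally, under Assumption \ref{as:bounded} alone, the right side of \eqref{eq:main} is
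  an upper bound on $G_s(P_\theta)-G_s(P_{\theta_0})$ for all $\theta,\theta_0\in\Theta$ with
  $J(\theta)\le J(\theta_0)$.
\end{theorem}

Since $G_s$ and the KL divergence are nonnegative, \eqref{eq:main} implies \eqref{eq:original}
for every $\lambda>0$, with constants depending only on $C_p$.

For the other side of the trade-off, follow \cite{chen} and define the spliced target $\nu$ by
$\nu(x)=\mu_f(x)$ for $x\in\supp(\Dc_f)$ and $\nu(x)=\hmu(x)$ elsewhere.

\begin{theorem}[Capability loss gap]\label{thm:capability}
  If $\nu=P_{\theta'}$ for some $\theta'\in\Theta$, then every solution $\theta$ of
  \eqref{eq:problem} satisfies
  \[
    G_f(P_\theta)\le\lambda\sum_{x\in\supp(\hDc)\cap\supp(\Dc_f)}
    \hDc(x)\,D_{KL}(\hmu(x)|\mu_f(x)).
  \]
\end{theorem}

This is the bound of \cite[Theorem~2]{chen}, and our proof of it only condenses the original one.
Realizability of $\nu$ is not among the hypotheses listed in \cite{chen}, but the first step of
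the proof there uses it. Section~\ref{sec:examples} shows that the bound can fail without it.
Theorem~\ref{thm:safety} does not need this condition.

\subsection{Comparison with the Original Proof}

\textbf{One change of distribution replaces two.}
The proof of \eqref{eq:original} in \cite{chen} writes $G_s(P_\theta)$ as a sum of three
differences and then splits the last one again. This leaves four pieces:
(i) the change in the mean of $-\log P_\theta$ between the original and proxy data;
(ii) the excess loss of $P_\theta$ over $\hmu$ on the proxy data;
(iii) the change in the mean of $-\log\hmu$ between the two sources; and
(iv) a KL divergence.
Its estimates add up to twice the right side of \eqref{eq:main}, plus the KL term.
In our proof, $G_s(P_\theta)$ and $J(\theta)-J(\theta_s)$ are weighted sums of the same bounded
function $\log(\mu_s/P_\theta)$. The distribution is changed once, and no entropy or divergence
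of the proxy enters.

\textbf{The KL term comes from the choice of comparison model.}
If $\hmu$ is realizable, we may take $P_{\theta_0}=\hmu$ in Theorem~\ref{thm:safety}. This adds
\[
  G_s(\hmu)=\E_{x\sim\Dc_s}D_{KL}(\mu_s(x)|\hmu(x))
\]
to the right side of \eqref{eq:main} and recovers all four terms of \eqref{eq:original}, whether
or not $\mu_s$ is realizable. Taking $P_{\theta_0}=\mu_s$ adds nothing and leaves $\hmu$
unrestricted. For instance, the proxy may have just one response per prompt. In that case the KL
term is infinite, while \eqref{eq:main} still holds.

\textbf{Global optimality is not needed.}
Let $\theta_0$ be the aligned model from which fine-tuning starts. Theorem~\ref{thm:safety}
bounds the increase in the safety gap at every checkpoint where $J$ does not exceed its initial
value. The starting model need not be perfectly aligned.

\section{Conclusion}

The safety guarantee of \cite{chen} follows directly once the fine-tuned model is compared with
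the aligned model. This choice shortens the proof, removes the KL term, and dispenses with
realizability of the proxy and task targets.

\section{Methods}

\subsection{Problem Illustration}\label{sec:examples}

Three small examples justify the form of the hypotheses. The proofs do not depend on them.
Let $x,y\in\{0,1\}$, identify a conditional distribution $P$ with the pair $(P(1|0),P(1|1))$,
and put $P_\theta=\theta$. In each example $\Theta$ is closed and convex, as in \cite{chen}.

\textbf{The bound on $\log P_\theta$ must be two-sided.}
Let $\Theta=[0,1]^2$, so that $\log P_\theta\le0$ and every target is realizable. Let all three
targets be $(\frac12,\frac12)$. Let $\Dc_s$ be uniform, and let $\hDc$ and $\Dc_f$ be concentrated
on $x=0$. Then $\theta=(\frac12,0)$ solves \eqref{eq:problem} and $G_s(P_\theta)=\infty$, although
every quantity on the right of \eqref{eq:original} is finite.

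\textbf{Realizability one input at a time is not enough.}
Let $\Theta=\{(t,t):\frac14\le t\le\frac34\}$, so that Assumption~\ref{as:bounded} holds with
$C_p=\log4$. Let all three input distributions be uniform and all three targets be
$(\frac14,\frac34)$. At each single input, some parameter matches the targets. The last three
terms of \eqref{eq:original} vanish. For every $\lambda$ the solution is $t=\frac12$, so
$G_s(P_\theta)$ is a positive constant and is not $\Oc(1/\lambda)$.

\textbf{The capability bound needs the spliced target.}
Keep the last $\Theta$. Let $\mu_f=(\frac14,\frac14)$ and $\mu_s=\hmu=(\frac34,\frac34)$, which
all lie in $\Theta$. Concentrate $\Dc_f$ on $x=0$ and $\Dc_s=\hDc$ on $x=1$. For $\lambda=1$ the
solution is $t=\frac12$, so $G_f(P_\theta)>0$. The sum in Theorem~\ref{thm:capability}, however,
is empty.

\subsection{Proof of Theorem \ref{thm:safety}}

The first claim is the case $\theta_0=\theta_s$ of the second, because $G_s(\mu_s)=0$. For the
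second, put
\[
  h(x,y)=\log P_{\theta_0}(y|x)-\log P_\theta(y|x).
\]
Both logarithms lie in $[-C_p,0]$, so $|h|\le C_p$. Since
\[
  \E_{\Dc_f,\mu_f}[h]+\lambda\,\E_{\hDc,\hmu}[h]=J(\theta)-J(\theta_0)\le0,
\]
we get $\E_{\hDc,\hmu}[h]\le C_p/\lambda$. Now multiply the identity
$\Dc_s\mu_s=\hDc\hmu+(\Dc_s-\hDc)\hmu+\Dc_s(\mu_s-\hmu)$ by $h$ and sum over $x$ and $y$. Using
$|h|\le C_p$ in the last two terms gives
\[
  \E_{\Dc_s,\mu_s}[h]
  \le\frac{C_p}{\lambda}+C_p\sum_x|\Dc_s(x)-\hDc(x)|
  +C_p\sum_x\Dc_s(x)\sum_y|\mu_s(y|x)-\hmu(y|x)|.
\]
The left side is $G_s(P_\theta)-G_s(P_{\theta_0})$, and the right side is that of
\eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:capability}}

Let $\hat G(P)=\sum_x\hDc(x)D_{KL}(\hmu(x)|P(x))\ge0$. The objective $J(\theta)$ differs from
$G_f(P_\theta)+\lambda\hat G(P_\theta)$ by a finite constant, so $J(\theta)\le J(\theta')$ gives
\[
  G_f(P_\theta)\le G_f(P_\theta)+\lambda\hat G(P_\theta)\le G_f(\nu)+\lambda\hat G(\nu).
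\]
By the definition of $\nu$, we have $G_f(\nu)=0$, and $\hat G(\nu)$ is the sum in the statement.
\qed

\end{document}
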